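# Stable Weightings for Subspace HITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Subspace HITS algorithm of Ng, Zheng and Jordan combines the eigenvectors of a co-citation matrix, giving weight $f(\lambda)$ to eigenvalue $\lambda$. We ask which choices of $f$ are safe, and find that the limit is quadratic growth. When authority is measured in citations, the algorithm is stable exactly when $f'$ is comparable to a non-decreasing concave function. A page's score cannot be raised by new pages that do not link to it exactly when $f$ is operator convex, and graphs with three links per page already force this. Every operator convex weighting also withstands the random loss of a constant fraction of the collection, with an error independent of the collection's size and spectrum. For $f(\lambda)=\lambda^p$, all three guarantees hold when $1\le p\le2$, and all three fail when $p>2$.

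## 1. INTRODUCTION

Link analysis estimates the authority of a document from the pattern of references around it. The simplest method counts citations. Kleinberg's HITS [10] uses the principal eigenvector of the co-citation matrix, and can change drastically when a few links change. Ng, Zheng and Jordan [13] proposed a family of methods between these two, called Subspace HITS. Its parameter is a weighting $f$ of the eigenvalues. A linear $f$ counts citations, and a rapidly growing $f$ approaches HITS.

Their theory and their experiments point to different weightings. Their stability theorem requires $f$ to be Lipschitz. Their experiments use $\lambda^2$, whose Lipschitz constant grows with the largest eigenvalue. They report that $\lambda$ and $\lambda^2$ behave well, while $\lambda^3$ begins to show the instability of HITS. The experiments also discard 20–30% of the data, which is far from a small perturbation.

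Later work has compared the stability of particular algorithms [4, 12] and bounded the sensitivity of other centrality scores. The bounds in [16, 18] have constants that depend on the graph or its spectrum, and the eigenvector guarantees in [19] require spectral separation. To our knowledge, the question of *which weightings* are stable has not been asked.

In this paper, we characterize the stable weightings, and those that resist a simple form of link spam. The two classes turn out to agree up to constant factors. We then prove a guarantee for each individual page when a constant fraction of the data is lost. In each case the boundary lies at $\lambda^2$.

## 2. AN EXAMPLE

Consider an obscure paper that has been cited once. The article citing it also cites a famous paper, which has $N$ citations in all. The co-citation matrix of the two papers is

$$S_N=\begin{pmatrix}1&1\\1&N\end{pmatrix}.$$

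Subspace HITS gives the obscure paper the score $f(S_N)_{11}$. The table shows how many citations an isolated paper would need to earn the same score.

| $f(\lambda)$ | $N=1$ | $N=10^2$ | $N=10^4$ | $N=10^6$ |
|---|---|---|---|---|
| $\lambda$ | 1 | 1 | 1 | 1 |
| $\lambda^{3/2}$ | 1.26 | 1.06 | 1.01 | 1.00 |
| $\lambda^2$ | 1.41 | 1.41 | 1.41 | 1.41 |
| $\lambda^3$ | 1.59 | 4.69 | 21.55 | 100.00 |

Under $\lambda^3$, one citation can be worth arbitrarily many. Its value rises with citations made to a different paper, and disappears if a crawler misses one article.

The eigenvalues of $S_N$ satisfy $\lambda_+\in[N,N+1]$ and $\lambda_-\to1$, and

$$f(S_N)_{11}=(1-w_N)f(\lambda_-)+w_Nf(\lambda_+),\qquad w_N=\frac1{1+(\lambda_+-1)^2}\sim N^{-2}.\tag{1}$$

So the same trouble arises whenever $f(\lambda)/\lambda^2$ is unbounded as $\lambda\to\infty$. Our task is to decide when no graph can cause it.

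## 3. OVERVIEW OF SUBSPACE HITS

### 3.1 The algorithm

Let $A$ be the adjacency matrix of a collection of $n$ pages. Let $S=A^TA$ have eigenvalues $\lambda_k$ and orthonormal eigenvectors $x_k$. A *weighting* is a continuous, strictly increasing function $f$ from $[0,\infty)$ onto itself. As in the theorem of [13], we use all $n$ eigenvectors. The authority of page $j$ is

$$a_j=f(S)_{jj}=\sum_k f(\lambda_k)(e_j^Tx_k)^2=\int f\,d\mu_j,$$

where the probability measure $\mu_j$ puts mass $(e_j^Tx_k)^2$ at $\lambda_k$. The mean of $\mu_j$ is the in-degree $m_j=S_{jj}$, and its second moment is $\|Se_j\|^2$.

Tildes mark perturbed quantities. Theorem 4 of [13] states that if $f$ is $L$-Lipschitz, then

$$\|a-\tilde a\|_2\le L\|S-\tilde S\|_F.\tag{2}$$

### 3.2 Measuring authority in citations

Different weightings produce scores in different units. To compare them, we define

$$b_j=f^{-1}(a_j).\tag{3}$$

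This leaves the ranking unchanged. A page cited $m$ times, by pages that cite nothing else, has $b_j=m$ for every $f$. The table in Section 2 lists values of $b_1$.

We call $f$ *stable* if there is a constant $C$ such that

$$\|b-\tilde b\|_2\le C\|S-\tilde S\|_F\tag{4}$$

for all positive semidefinite (PSD) matrices $S,\tilde S$ of all sizes.

## 4. ANALYSIS OF WEIGHTINGS

The theorems of this section are proved in the Appendix.

### 4.1 Stability to small perturbations

**THEOREM 1.** *For a weighting $f$, the following are equivalent.*

*(a) $f$ is stable.*

*(b) For some $C$, inequality (4) holds for all $2\times2$ PSD matrices with non-negative entries.*

*(c) There are a concave non-decreasing function $g:(0,\infty)\to(0,\infty)$ and a constant $K\ge1$ such that*

$$\int_x^y g\;\le\; f(y)-f(x)\;\le\; K\int_x^y g\qquad(0\le x<y).$$

*Under (c), one may take $C=2K^{3/2}$. The weighting $\lambda^p$ is stable exactly when $1\le p\le2$, and then one may take $C=1$.*

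Thus every power from $\lambda$ to $\lambda^2$ has the same stability constant as citation counting. The Lipschitz condition in (2) is neither necessary nor sufficient for (4): $\lambda^2$ is stable, and $\log(1+\lambda)$ is not.

Both endpoints are visible in unweighted graphs. For $p>2$, deleting one link in Section 2 changes $b_1$ by about $N^{1-2/p}$. For $p<1$, let two pages be cited by the same $m$ pages, and give the first one further citation. This creates an eigenvalue near $1/2$ with mass near $1/2$. The change in $a_1$ tends to $2^{-p-1}$, so the change in $b_1$ has order $m^{1-p}$.

### 4.2 Link farms

Suppose that someone adds new pages to the collection. They may link to one another and to any old page except $j$. We call $f$ *farm-proof* if such an addition never increases $a_j$. This is a weak relative of sybilproofness [6]. It concerns scores rather than ranks, and leaves out the effect of direct links.

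A continuous function is *operator convex* if $f(\frac{X+Y}2)\preceq\frac12(f(X)+f(Y))$ for PSD matrices $X,Y$ of every size. By the classical theory [2, Ch. V], a weighting is operator convex exactly when

$$f(\lambda)=\alpha\lambda+\beta\lambda^2+\int_{(0,\infty)}f_t(\lambda)\,d\nu(t),\qquad f_t(\lambda)=\frac{\lambda^2}{\lambda+t},\tag{5}$$

where $\alpha,\beta\ge0$ and $\nu$ is a positive measure with $\int(1+t)^{-1}d\nu<\infty$. The powers of this form are those with $1\le p\le2$.

**THEOREM 2.** *For a weighting $f$, the following are equivalent.*

*(a) $f$ is farm-proof.*

*(b) In graphs of out-degree at most three, adding one page with a single link, to a page other than $j$, never increases $a_j$.*

*(c) $f$ is operator convex.*

Condition (b) involves only sparse matrices of zeros and ones, yet it forces $f$ to be analytic on $(0,\infty)$. The reason is that link graphs can do arithmetic. If very many pages cite the same three targets, then eigenvectors of moderate eigenvalue must nearly satisfy $x+y+z=0$ on those targets. Such constraints can add, negate and halve, and we use them to simulate arbitrary PSD matrices.

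**COROLLARY 3.** *Every farm-proof weighting is stable with $C=2$. A weighting is stable if and only if its increments $f(y)-f(x)$ are within constant factors of those of some farm-proof weighting.*

**Proof.** The derivative of (5) is concave and non-decreasing. Theorem 1 therefore gives the first claim and the "if" direction. Conversely, the function $g$ in Theorem 1(c) can be written as $\alpha+\beta\lambda+\int\min(\lambda,t)\,d\rho(t)$, where $\rho=-g''$. We have

$$\tfrac34\min(\lambda,t)\le t f_t'(\lambda)=t\left(1-(1+\lambda/t)^{-2}\right)\le2\min(\lambda,t).$$

So $F=\alpha\lambda+\beta\lambda^2/2+\int tf_t\,d\rho$ has the form (5), and $\frac34g\le F'\le2g$. □

For example, suppose $f$ is farm-proof and a farm has $s$ pages linking to $j$, each of out-degree at most $d$. Adding these pages first shows that $b_j$ rises by at most $2sd$, however large the rest of the farm is.

A farm may still *lower* a score that it does not link to, as in the second row of our table. This happens whenever $\nu\ne0$, since $f_t(S_N)_{11}$ decreases from $2/(2+t)$ towards $1/(1+t)$. Hence $\alpha\lambda+\beta\lambda^2$ are exactly the weightings under which new pages affect only the pages they link to.

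### 4.3 Losing a constant fraction of the collection

We now model an incomplete crawl. Each page is retrieved independently with probability $q>0$. A missed page loses its out-links, but can still be cited. Let $\tilde S$ be the resulting co-citation matrix divided by $q$. (For powers, the division does not affect the ranking.) The norm $\|S-\tilde S\|_F$ grows with the collection, so neither (2) nor (4) says much about an individual page.

**THEOREM 4.** *Let $f$ be farm-proof, and let every out-degree be at most $d$. For $0<\delta<1$, put $\sigma=d(1-q)/q$ and $\tau=2dq^{-2}\ln(4/\delta)$. Then every page $j$ satisfies*

$$\mathbb E|\tilde b_j-b_j|\le3\sqrt{\sigma m_j}+\sigma,$$

*and, with probability at least $1-\delta$,*

$$|\tilde b_j-b_j|\le3\sqrt{\tau m_j}+\tau.$$

The score may depend on the whole graph, but its error is controlled by $d$, $q$ and the page's own in-degree. Operator-norm bounds for row sampling, such as [17], instead measure error against the largest eigenvalue.

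By Jensen's inequality $b_j\ge m_j$, so well-cited pages have small relative error. Taking $\tau=2dq^{-2}\ln(4n/\delta)$ and applying a union bound gives a guarantee for the ranking. With probability at least $1-\delta$, every pair with

$$b_i-b_j>6\sqrt{\tau b_i}+2\tau$$

keeps its order.

The term $\sqrt{\sigma m_j}$ has the right order. If $f=\lambda^2$ and $d$ pages are all cited by the same $m$ pages, then $\tilde b_j=\sqrt d\,\mathrm{Bin}(m,q)/q$, which has standard deviation $\sqrt{\sigma m}$.

For $q<1$, no bound in terms of $d$, $q$ and $m_j$ exists if $f(\lambda)/\lambda^2$ is unbounded at infinity. In Section 2, a page with $d=2$ and $m_j=1$ loses an arbitrarily large score with probability $1-q$. This applies to $\lambda^3$, and to the weighting $\cosh\sqrt\lambda-1$ underlying the method of [1].

## 5. MATRIX CONVEXITY AND SUBSPACE HITS

Theorem 2 has a counterpart for unrestricted matrices. Bhatia and Sano [3] and Hiai and Sano [8] characterize operator convexity through conditional negativity of matrices of divided differences. Dinh, Le and Ho [7] recently gave this criterion a finite form, using orthogonal perturbations, in a test that is blind exactly to quadratics. We regard the unrestricted statement, and with it the implication (c)⇒(a), as essentially known. Those tests use general matrices, whereas link graphs supply only non-negative integer ones. The new point is that graphs of out-degree three suffice.

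Our simulation uses two familiar devices: enforcing a subspace by a large penalty, as in [9], and breaking linear equations into very sparse ones, as in [11].

The range $1\le p\le2$ also occurs in the theorem of Carlen and Lieb [5], which shows that $(S^p)_{jj}^{1/p}$ is convex in $S$ there. Theorem 1 concerns a different property, the Lipschitz continuity of the whole score vector. Its proof starts from the eigenbasis identity used in [13], and its sharp constant uses an operator Jensen argument in the style of Petz [14].

## 6. SUMMARY

We characterized the weightings that make Subspace HITS stable and those that make it farm-proof, and showed that the latter tolerate incomplete crawls. The weighting $\lambda^2$ used in [13] has the fastest growth compatible with any of these properties. This agrees with the contrast between $\lambda^2$ and $\lambda^3$ observed there. Those experiments kept only twenty eigenvectors, and our theorems do not cover that truncation.

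## Appendix A: Proof of Theorem 1

The implication (a)⇒(b) is immediate.

**(c)⇒(a).** Extend $g$ continuously to $0$, and put $G(x)=\int_0^xg$ and $\psi=(g\circ G^{-1})^2$. For $x>0$, the right derivative of $\psi$ at $G(x)$ is $2g'_+(x)$. Thus $\psi$ is concave, non-decreasing and non-negative, and in particular $\psi(Ku)\le K\psi(u)$. Since $G\le f\le KG$, Jensen's inequality gives

$$(g(S)^2)_{jj}=\int\psi(G)\,d\mu_j\le\psi(f(b_j))\le\psi(KG(b_j))\le Kg(b_j)^2.\tag{6}$$

Let $E=S-\tilde S$ and $D=\mathrm{diag}(D_j)$. Expanding in the two eigenbases,

$$\sum_jD_j(a_j-\tilde a_j)=\sum_{k,l}\big(f(\lambda_k)-f(\tilde\lambda_l)\big)(x_k^T\tilde x_l)(x_k^TD\tilde x_l),$$

$$\|E\|_F^2=\sum_{k,l}(\lambda_k-\tilde\lambda_l)^2(x_k^T\tilde x_l)^2.$$

By (c), $|f(x)-f(y)|\le K|x-y|\sqrt{g(x)^2+g(y)^2}$. Cauchy–Schwarz and (6) therefore yield

$$\begin{aligned}\Big(\sum_jD_j(a_j-\tilde a_j)\Big)^2&\le K^2\|E\|_F^2\,\mathrm{tr}\big[D^2(g(S)^2+g(\tilde S)^2)\big]\\&\le K^3\|E\|_F^2\sum_jD_j^2\big(g(b_j)+g(\tilde b_j)\big)^2.\end{aligned}$$

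Take $D_j=(b_j-\tilde b_j)/(g(b_j)+g(\tilde b_j))$, with $D_j=0$ if $b_j=\tilde b_j$. The integral of a concave function is at least its trapezoidal approximation, so $D_j(a_j-\tilde a_j)\ge(b_j-\tilde b_j)^2/2$. This proves (4) with $C=2K^{3/2}$.

**(b)⇒(c).** We may assume $C\ge1$. For $\theta\in[0,1]$ and $x,y\ge0$, let

$$S(\theta,x,y)=\begin{pmatrix}\theta x+(1-\theta)y&\sqrt{\theta(1-\theta)}\,|x-y|\\ \sqrt{\theta(1-\theta)}\,|x-y|&(1-\theta)x+\theta y\end{pmatrix}.$$

Its eigenvalues are $x$ and $y$, and $a_1=\theta f(x)+(1-\theta)f(y)$.

The matrices $S(\theta,x,0)$ and $S(0,x,0)$ are at distance $\sqrt{2\theta}\,x$, and the second has $b_1=0$. Hence $\theta f(x)\le f(C\sqrt{2\theta}\,x)$. Taking $\theta=z^2/(2C^2x^2)$ gives

$$f(x)/x^2\le2C^2f(z)/z^2\qquad(0<z\le x).\tag{7}$$

Writing $\varphi=f^{-1}$ and $R=8C^2$, we deduce that $\varphi(Ru)\ge2\varphi(u)$.

Next, $S(\frac12,x,y)$ and $S(\frac12,x',y)$ are at distance at most $|x-x'|$. For $0<u\le w$ and $s>0$, take $x=\varphi(u)$, $x'=\varphi(u+s)$ and $y=\varphi(2w-u)$. We obtain

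$$\varphi(w+s/2)-\varphi(w)\le C\big(\varphi(u+s)-\varphi(u)\big).$$

If $\varphi$ is differentiable at $u$, its upper right Dini derivative is therefore at most $2C\varphi'(u)$ throughout $[u,\infty)$. Almost every $u$ is such a point. So the continuous function $\varphi$ is locally Lipschitz on $(0,\infty)$, and at points of differentiability,

$$\varphi'(w)\le2C\varphi'(u)\qquad(u\le w).\tag{8}$$

Integrating (8) over $u\in(0,w)$, and separately over $w\in(u,Ru)$, gives

$$w\varphi'(w)\le2C\varphi(w),\qquad\varphi(u)\le\varphi(Ru)-\varphi(u)\le2CRu\varphi'(u).$$

Thus $f$ is also locally Lipschitz on $(0,\infty)$. With $\gamma(x)=f(x)/x$, we have $\gamma/(2C)\le f'\le2CR\gamma$ almost everywhere. By (8) and continuity, $\gamma(x)\le K_1\gamma(z)$ for $x\le z$, where $K_1=8C^3R$. Together with (7), this shows that

$$\gamma(x)\le K_1\gamma(z)\max(1,x/z)\qquad(x,z>0).$$

The function $g_0(x)=\inf_{z>0}\gamma(z)(1+x/z)$ is concave and non-decreasing, and $\gamma/K_1\le g_0\le2\gamma$. A constant multiple of $g_0$ satisfies (c).

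**Powers.** Any $g$ as in (c) satisfies $g(1)\le g(x)\le xg(1)$ for $x\ge1$. So stability of $\lambda^p$ requires $1\le p\le2$.

Assume this, and put $\theta=2-2/p\in[0,1]$. Write $f[x,y]$ for the divided difference, with $f[x,x]=f'(x)$. Concavity of $f'$ and the power mean inequality give

$$f[x,y]^2\le p^2\Big(\frac{x+y}2\Big)^{2p-2}\le p^2\Big(\frac{x^p+y^p}2\Big)^\theta.$$

Let $S$ be positive definite, and let dots denote derivatives in a symmetric direction $E$. Define the positive operator $H(X)=(S^pX+XS^p)/2$ on matrices with the Frobenius inner product. In the eigenbasis of $S$, the derivative of $f(S)$ has entries $f[\lambda_k,\lambda_l]\,x_k^TEx_l$ [2, Ch. V]. Hence, for diagonal $D$,

$$\Big(\sum_jD_j\dot a_j\Big)^2\le\|E\|_F^2\sum_{k,l}f[\lambda_k,\lambda_l]^2(x_k^TDx_l)^2\le p^2\|E\|_F^2\langle D,H^\theta D\rangle.$$

The operator Jensen inequality states that $V^TH^\theta V\preceq(V^THV)^\theta$ for every isometry $V$ [2, Ch. V]. The compression of $H$ to diagonal matrices multiplies $D_j$ by $a_j$. Therefore

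$$\langle D,H^\theta D\rangle\le\sum_jD_j^2a_j^\theta=\sum_jD_j^2b_j^{2p-2}.$$

Since $\dot a_j=pb_j^{p-1}\dot b_j$, the choice $D_j=\dot b_j/(pb_j^{p-1})$ gives $\|\dot b\|_2\le\|E\|_F$. Integrating along a segment proves (4) with $C=1$ for positive definite matrices. Continuity extends it to PSD matrices. □

## Appendix B: Proof of Theorem 2

**LEMMA 5.** *Let $h$ be continuous on $[0,\infty)$, with $h(\lambda)=o(\lambda^2)$ at infinity. Let $M,Q$ be PSD, let $e$ be a unit vector with $Qe=0$, and let the columns of $V$ be an orthonormal basis of $\ker Q$. Then*

$$\lim_{N\to\infty}e^Th(M+NQ)e=(V^Te)^Th(V^TMV)(V^Te).$$

**Proof.** Fix $t>0$ and let $y_N=(M+NQ+tI)^{-1}e$. Both $y_N$ and $NQy_N=e-(M+tI)y_N$ are bounded. So every limit point of $y_N$ has the form $V\eta$. Multiplying the defining equation by $V^T$ shows that $(V^TMV+tI)\eta=V^Te$.

This proves the lemma for $h(\lambda)=1/(\lambda+t)$. These functions span a dense subspace of $C_0[0,\infty)$, so it holds for compactly supported $h$. Finally, the spectral measure of $M+NQ$ at $e$ has second moment $\|Me\|^2$ for every $N$. The eigenvalues above $R$ thus contribute at most $\|Me\|^2\sup_{\lambda>R}|h(\lambda)|/\lambda^2$, which tends to zero as $R\to\infty$, uniformly in $N$. □

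**(c)⇒(a).** Pad $S$ with zeros for the new pages. Their links add a PSD matrix $B$ with $Be_j=0$. This leaves $Se_j$ unchanged, and hence also $S_{jj}$ and $(S^2)_{jj}$. It cannot increase

$$f_t(S)_{jj}=\max_y\big[2y^TSe_j-y^T(S+tI)y\big].$$

Now apply (5).

The implication (a)⇒(b) is immediate. We prove **(b)⇒(c)** in four steps. Pages without in-links contribute zero rows and columns to $S$, which we omit.

*Step 1: Removing the quadratic part.* By (b), the non-negative sequence (1) is non-increasing, so it converges. Thus $f(\lambda_+)/N^2$ has a finite limit $\beta\ge0$. Since $f$ is increasing and $\lambda_+\in[N,N+1]$, we get $f(\lambda)/\lambda^2\to\beta$.

Put $h=f-\beta\lambda^2$. Then $h=o(\lambda^2)$. It also satisfies the inequality in (b), because the added page does not change $(S^2)_{jj}$. We will show that

$$e^Th(T+B)e\le e^Th(T)e\tag{9}$$

for all real PSD matrices $T,B$ and unit vectors $e$ with $Be=0$.

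*Step 2: Simulation by a graph.* Suppose first that $e^TTe=1$ and $\|Te\|^2=3/2$. Choose orthonormal coordinates $0,\dots,k$ in which $e=e_0$ and $Te=v:=e_0+e_1/\sqrt2$. The matrix $T-vv^T$ is PSD by Cauchy–Schwarz, and it annihilates $e_0$. By continuity we may assume that

$$T=vv^T+\sum_ic_i\ell_i\ell_i^T,\qquad B=\sum_ic_i'\ell_i\ell_i^T.$$

Here the sums are finite, $c_i,c_i'\ge0$, and the $\ell_i$ are non-zero integer vectors whose zeroth coordinate vanishes.

Start with pages $0,\dots,k$, carrying free variables $\xi_0,\dots,\xi_k$. A *tie* is a set of two or three pages whose variables are required to sum to zero. Each of the following operations adds pages whose variables are uniquely determined, and imposes no condition on the old variables.

- *Negation.* Given $x$, add $y$ with the tie $\{x,y\}$.
- *Addition.* Given $x,y$ on distinct pages, add $z$ with the tie $\{x,y,z\}$.
- *Halving.* Given $x$, add $y,z,y'$ with the ties $\{y,z\}$, $\{z,y'\}$ and $\{x,y,y'\}$. Then $y=y'=-x/2$ and $z=x/2$.

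Halve each of $\xi_1,\dots,\xi_k$ successively $s$ times, with $s$ even. Then use negations and additions to obtain pages $u_i$ carrying $2^{-s}\ell_i^T\xi$. The number of these last operations does not depend on $s$. Page $0$ belongs to no tie.

Let $Q$ be the sum of $rr^T$ over the indicator vectors $r$ of the ties. Its kernel is the space of assignments satisfying all ties. Parametrize this space as $W\eta$, where $\eta=(\xi_0,\sqrt2\xi_1,\dots,\sqrt2\xi_k)$.

The variable $\xi_i$ and its halving chain contribute $(2-4^{-s})\xi_i^2$ to the squared norm, and the remaining new pages contribute $O(4^{-s})\|\xi\|^2$. Hence $W^TW\to I$ as $s\to\infty$. The columns of $V=W(W^TW)^{-1/2}$ are an orthonormal basis of $\ker Q$, and $V^Te_0=e_0$.

Now create one page linking to pages $0$ and $1$, and, for each $i$, $\lfloor2\cdot4^sc_i\rfloor$ pages linking only to $u_i$. Their co-citation matrix $M$ satisfies

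$$\eta^TW^TMW\eta=\Big(\eta_0+\frac{\eta_1}{\sqrt2}\Big)^2+\sum_i\frac{\lfloor2\cdot4^sc_i\rfloor}{2\cdot4^s}(\ell_i^T\eta)^2.$$

So $V^TMV\to T$. Likewise, $\lfloor2\cdot4^sc_i'\rfloor$ further pages linking only to $u_i$, for each $i$, give a matrix $M'$ with $V^TM'V\to B$.

For each tie, create $N$ pages linking exactly to its members. All out-degrees are at most three. Adding the pages of $M'$ one at a time and applying (b), we obtain

$$h(M+M'+NQ)_{00}\le h(M+NQ)_{00}.$$

Let $N\to\infty$, using Lemma 5, and then let $s\to\infty$. This gives (9).

*Step 3: Removing the normalization.* Given arbitrary $T,B,e$ as in (9), take $\theta>0$ so small that

$$s_1=\frac{1-\theta e^TTe}{1-\theta},\qquad s_2=\frac{3/2-\theta\|Te\|^2}{1-\theta}$$

satisfy $s_1>0$ and $s_2>s_1^2$. Let $w=(s_1,\sqrt{s_2-s_1^2})^T$. Step 2 applies to $T\oplus(ww^T/s_1)$, $B\oplus0$ and the unit vector $(\sqrt\theta\,e,\sqrt{1-\theta},0)$. The extra block contributes equally to both sides, which leaves (9).

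*Step 4: Convexity.* For PSD matrices $X,Y$ and a unit vector $x$, apply (9) with

$$T=X\oplus Y,\qquad B=N\begin{pmatrix}I&-I\\-I&I\end{pmatrix},\qquad e=(x,x)/\sqrt2.$$

As $N\to\infty$, Lemma 5 gives $x^Th(\frac{X+Y}2)x\le\frac12x^T(h(X)+h(Y))x$. Complex Hermitian matrices embed in real symmetric matrices of twice the size, so $h$ is operator convex. Hence so is $f=h+\beta\lambda^2$. □

## Appendix C: Proof of Theorem 4

We may assume $\alpha=\beta=0$ in (5). Indeed, $f_t\to\lambda$ as $t\to0$ and $tf_t\to\lambda^2$ as $t\to\infty$. The scores converge under these approximations, and the sample space is finite, so both bounds pass to the limit.

If $m_j=0$, both scores vanish. Otherwise, write $e,m,\mu,a,b$ for the quantities belonging to page $j$. The function

$$\gamma(\lambda)=f(\lambda)/\lambda=\int\frac{\lambda}{\lambda+t}\,d\nu(t)$$

is concave and increasing. Since $f$ is convex and $f(0)=0$,

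$$b\ge m,\qquad|\tilde a-a|\ge\gamma(b)\,|\tilde b-b|.\tag{10}$$

Let $r_i^T$ be the rows of $A$, so that $\|r_i\|^2\le d$. Then $E=\tilde S-S=\sum_i\varepsilon_ir_ir_i^T$, where the $\varepsilon_i$ are independent, have mean zero and variance $(1-q)/q$, and satisfy $|\varepsilon_i|\le1/q$.

Put $R_t=(S+tI)^{-1}$, $z_t=tR_te$ and $y_t=e-z_t$. The identities

$$f_t(\lambda)=\lambda-t+\frac{t^2}{\lambda+t},\qquad \tilde R_t=R_t-R_tER_t+R_tE\tilde R_tER_t$$

give

$$e^T\big(f_t(\tilde S)-f_t(S)\big)e=y_t^TE(e+z_t)+(Ez_t)^T\tilde R_t(Ez_t).$$

We have $0\preceq\tilde R_t\preceq I/t$. Integrating against $\nu$ therefore yields

$$|\tilde a-a|\le\Big|\sum_i\varepsilon_ic_i\Big|+\Big\|\sum_i\varepsilon_i\omega_i\Big\|^2,\tag{11}$$

where the norm is that of $L^2(\nu;\mathbb R^n)$, and

$$c_i=\int(r_i^Ty_t)\,r_i^T(e+z_t)\,d\nu(t),\qquad\omega_i(t)=t^{-1/2}(r_i^Tz_t)\,r_i.$$

The following estimates also show that these integrals converge.

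For the quadratic term, Jensen's inequality and (10) give

$$\sum_i\|\omega_i\|^2\le d\iint\frac{\lambda t}{(\lambda+t)^2}\,d\mu\,d\nu\le d\int\gamma\,d\mu\le d\gamma(m)\le d\gamma(b).\tag{12}$$

For the linear term, note that $\|Ae\|^2=m$ and $\|Az_t\|^2=\int\lambda t^2(\lambda+t)^{-2}d\mu\le m$. By Minkowski's inequality,

$$\|c\|_2\le2\sqrt{dm}\int\|y_t\|\,d\nu(t).$$

Considering $\lambda\le b$ and $\lambda>b$ separately shows that

$$\Big(\frac\lambda{\lambda+t}\Big)^2\le\frac{f_t(b)+f_t(\lambda)}{b+t}=\frac{f_t(b)\big(f_t(b)+f_t(\lambda)\big)}{b^2}.$$

Integrate against $\mu$, take square roots, and use the arithmetic–geometric mean inequality. This gives

$$\|y_t\|\le\frac1b\Big(f_t(b)+\frac12\int f_t\,d\mu\Big).$$

The right side has $\nu$-integral $(f(b)+a/2)/b=\frac32\gamma(b)$. Hence

$$\|c\|_2\le3\sqrt{dm}\,\gamma(b).\tag{13}$$

By (12) and (13), the two terms in (11) have expectations at most $3\sqrt{\sigma m}\,\gamma(b)$ and $\sigma\gamma(b)$. With (10), this proves the first bound.

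For the second, we use Pinelis's inequality [15, Theorem 3.5]. It states that independent mean-zero vectors $Z_i$ in a separable Hilbert space, with $\|Z_i\|\le s_i$, satisfy

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_is_i^2}\Big).$$

Apply it to $\varepsilon_ic_i$ and to $\varepsilon_i\omega_i$, each with failure probability $\delta/2$. The two terms in (11) are then at most $3\sqrt{\tau m}\,\gamma(b)$ and $\tau\gamma(b)$, and (10) completes the proof. □
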